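# IMPROVING THE REGRET FACTOR OF A TRUNCATED DYNAMIC PROGRAM FROM 2 TO 2 − ε TAKES $2^{\,n-\Theta(1/\varepsilon)}$ EXTERIOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Whitt (1979) selects decisions on a subset of the states of a dynamic program by fixing one or two functions to stand for the returns outside the subset. We determine how many such functions are needed to do better, for discounted Markov decision models in which the subset has $n$ exits with returns known to lie in given intervals. The midpoint function alone gives at most twice the minimax regret. Any adaptive, randomized procedure that works by solving truncated models and guarantees the factor $2-\varepsilon$ must use at least $2^{n-7/\varepsilon}$ functions. Conversely, for small $\varepsilon$, $n\ge\varepsilon^{-2}$ and a given initial state, $2^{n-b/\varepsilon}$ functions suffice, where $b>0$ is an absolute constant. We also give a conditional time bound for explicitly listed models, and an example in which every stationary policy has factor nearly 2 at nearly all states.

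## 1. Introduction and summary.

Extending Fox (1971), Whitt (1979) approximates a dynamic program by keeping a subset of its states and assigning a fixed return to each state outside. We call such an assignment an *exterior function*. A lower exterior function $e$ and an upper one $g$ produce bounds $f^-\le f\le f^+$ on the optimal return, and each produces a policy on the subset. The stated purpose is to make good decisions at many states of the subset without studying the rest of the model. We ask how much better the decisions can be if more exterior functions are used.

We judge a policy by its regret, which is its largest shortfall from the optimal return over all exterior returns between $e$ and $g$. The smallest attainable regret is the unavoidable cost of not looking outside. The policies obtained from $e$ and from $g$ can exceed it by an arbitrary factor. The policy obtained from $(e+g)/2$ exceeds it by a factor of at most 2. This is the midpoint argument of Kasperski and Zieliński (2006) and Conde (2012), which we recall as Theorem 1.

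Suppose the subset has $n$ exits, so that there are $2^n$ extreme exterior functions. Let $Q(n,\varepsilon)$ be the number of truncated models that must be solved to guarantee the factor $2-\varepsilon$ at a given initial state. Our main result, Theorems 2 and 5, is that there are absolute constants $b,\varepsilon_0>0$ with

$$
2^{\,n-7/\varepsilon}\ \le\ Q(n,\varepsilon)\ \le\ 2^{\,n-b/\varepsilon},\qquad 0<\varepsilon\le\varepsilon_0,\quad n\ge\varepsilon^{-2}. \tag{1.1}
$$

Thus one function gives the factor 2, while any fixed improvement requires a fixed fraction of $2^n$ functions, and that fraction is $2^{-\Theta(1/\varepsilon)}$. The lower bound comes from an explicit example. Most of the work goes into showing that no example is substantially harder.

Two further results concern methods that can read the model directly. Under the randomized strong exponential time hypothesis, the factor $2-\varepsilon$ requires essentially the time $2^n$ that suffices for exact minimization (Theorem 3). If one stationary policy must serve most initial states, the factor 2 cannot be improved by any amount of computation (Theorem 4).

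We set up the model in §2, give the lower bounds in §3 and construct the matching procedure in §4. Limitations are discussed in §5.

The closest earlier work concerns minimax regret with interval data. Exact minimization is NP-hard for linear programs (Averbakh and Lebedev 2005) and for Markov decision models with uncertain rewards (Xu and Mannor 2009). A recent preprint [15] excludes factors below about 1.0287 for linear programs, assuming the unique games conjecture. For problems with 0–1 solution vectors, Mastin, Jaillet and Chin (2014) find an exactly optimal mixture of solutions with polynomially many calls to a solver for fixed data; see also Gilbert and Spanjaard (2016). Exit distributions are fractional, and (1.1) shows that nothing similar is possible for them. Parr (1998) solves a region of a Markov decision model for many exterior functions, but with the different aim of storing a good policy for each.

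## 2. Exterior functions and regret.

Consider a Markov decision model with a fixed discount factor $c\in(0,1)$. Let $U$ be a finite set of states, each with finitely many actions. Suppose $n$ states outside $U$, the *exits*, can be reached from $U$ in one step. An exterior function is a vector $w$ of returns at the exits. After an affine change in each coordinate, the condition $e\le w\le g$ becomes $w\in C=[-1,1]^n$.

For a possibly randomized, history-dependent policy $\pi$, let $v_\pi(s,w)$ be the expected discounted return from $s\in U$ when the process stops at the first exit and receives the value of $w$ there. This is affine in $w$. Put

$$
f(s,w)=\max_\pi v_\pi(s,w),\qquad R_s(\pi)=\max_{w\in C}\,[f(s,w)-v_\pi(s,w)],\qquad \rho_s=\min_\pi R_s(\pi). \tag{2.1}
$$

The extrema are attained because the functions $v_\pi(s,\cdot)$ form a polytope. Since $f(s,\cdot)$ is convex, the maximum defining $R_s$ is attained at a vertex of $C$. Whitt's bounds are $f(s,-\mathbf 1)$ and $f(s,\mathbf 1)$. Every $w\in C$ is the true exterior return in some completion of the model, since the exits can be made absorbing with suitable rewards.

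When $s$ is fixed we omit it and identify a policy with its affine return function $x$. A policy $x^*$ of minimum regret then satisfies

$$
x^*\le f\le x^*+\rho\quad\text{on } C. \tag{2.2}
$$

A *call* at $w$ solves the truncated model with exterior function $w$. It returns some optimal policy, together with that policy's entire affine return function. A *procedure* knows $n$, makes calls adaptively, and outputs a mixture of the returned policies. If the procedure is randomized, its coin tosses are included in the mixture. It has *factor* $\alpha$ if $R\le\alpha\rho$ for every model with $n$ exits and every way of breaking ties in the calls. We let $Q(n,\varepsilon)$ be the least worst-case number of calls made by a procedure with factor $2-\varepsilon$.

**THEOREM 1** (the midpoint bound). *A stationary policy $\delta$ that is optimal for $w=0$ satisfies $R_s(\delta)\le2\rho_s$ for all $s\in U$.*

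PROOF. Its return $x$ satisfies $x(w)=2f(0)-x(-w)\ge 2f(0)-f(-w)$. By (2.2),
$$
f(w)-x(w)\le f(w)+f(-w)-2f(0)\le x^*(w)+x^*(-w)+2\rho-2x^*(0)=2\rho .\qquad\blacksquare
$$

In our examples $e=-1$, $g=1$, and $U$ contains an absorbing state with reward zero, which receives all unassigned transition probability. If $a_1,\dots,a_n\ge0$ and $\kappa>0$ is small, then

$$
\kappa\Big(a_0+\sum_j a_jw_j\Big) \tag{2.3}
$$

is the return of a single action: pay $\kappa a_0$ and move to exit $j$ with probability $\kappa a_j/c$. We take $\kappa$ so small that all rewards are at most $1-c$ in absolute value. Then $e$ and $g$ satisfy Whitt's monotonicity condition, (3.3) of [13].

REMARK. The policy obtained from $e$ has no finite factor. Take one exit and two actions with returns $0$ and $\kappa(w+1-t)$, where $0<t<1$. The first action is optimal at $w=-1$ and has regret $\kappa(2-t)$, while the second has regret $\kappa t$. The returns $0$ and $\kappa(w-1+t)$ give the same conclusion for $g$.

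## 3. Lower bounds.

The first example has $m$ equally attractive choices. One of them is made preferable by an additional action, which can be detected only within a single orthant.

**THEOREM 2.** *For all $n\ge1$ and $0<\varepsilon\le1$, $Q(n,\varepsilon)\ge2^{n-7/\varepsilon}$. This holds even if calls are allowed at arbitrary $w\in\mathbb R^n$.*

PROOF. Let $m=\lceil4/\varepsilon\rceil$ and $d=n-m$. If $d\le0$, the asserted bound is less than 1, so assume $d\ge1$. Write $w=(u,z)\in\mathbb R^m\times\mathbb R^d$. There is one decision state, and each action has a return of the form

$$
\kappa\Big[\tfrac12u_i+d\sum_j z_j+\varphi(z)\Big].
$$

We call $i$ the index of the action. For every $i\le m$ there are *ordinary* actions with $\varphi=0$ and with $\varphi(z)=d(\pm z_j-1)$, $j\le d$. Given $i^*\le m$ and $\sigma\in\{-1,1\}^d$, add one *hidden* action with index $i^*$ and

$$
\varphi(z)=1-d+\sigma\cdot z .
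$$

All these returns have the form (2.3).

On $C$ we have $\varphi\le0$ for ordinary actions and $\varphi\le1$ for the hidden action. Hence the action with index $i^*$ and $\varphi=0$ has regret at most $\kappa$, so $\rho\le\kappa$. Now consider the point with $z=\sigma$, $u_{i^*}=1$ and $u_i=-1$ for $i\ne i^*$. There, every action with index other than $i^*$ falls short of the hidden action by at least $2\kappa$.

Next, suppose $z\in\mathbb R^d$ and $\sigma_jz_j\le0$ for some $j$. Then

$$
1-d+\sigma\cdot z\le(d-1)(\|z\|_\infty-1)\le\max\{0,\ d(\|z\|_\infty-1)\}.
$$

So some ordinary action is optimal unless $z$ has the strict sign pattern $\sigma$. Fix a rule for answering calls in the model without the hidden action. In the full model, give the same answer whenever it is optimal.

Take a procedure with at most $Q$ calls, and choose $(i^*,\sigma)$ uniformly at random. Run the procedure on the model without the hidden action, and draw an action from its output. With probability at least $1-Q2^{-d}-1/m$, no call has sign pattern $\sigma$ and the drawn action does not have index $i^*$. On this event, the run on the full model with the same coins is identical. Therefore, for some $(i^*,\sigma)$,

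$$
R\ge2\kappa\,(1-Q2^{-d}-1/m).
$$

The factor $2-\varepsilon$ now forces $Q2^{-d}\ge\varepsilon/2-1/m\ge\varepsilon/4$. Thus $Q\ge(\varepsilon/8)2^{n-4/\varepsilon}\ge2^{n-7/\varepsilon}$. ∎

The hidden action would be found by reading the list of actions. It can, however, be replaced by the solution of a satisfiability problem. The *randomized strong exponential time hypothesis* asserts that, for every $\gamma>0$, there is a $q$ such that satisfiability of $q$-CNF formulas in $d$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)d})$. Calabro, Impagliazzo, Kabanets and Paturi (2008) proved that this implies the same assertion for formulas promised to have at most one satisfying assignment.

**THEOREM 3.** *Assume this hypothesis, and fix rational $c,\varepsilon,\gamma\in(0,1)$. No bounded-error algorithm, given an initial state and explicit rational data on $U$, finds a stationary randomized policy with $R\le(2-\varepsilon)\rho$ in time $2^{(1-\gamma)n}$ times a polynomial in the input length.*

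PROOF. Let $F_1,\dots,F_m$ be CNF formulas in $d$ variables, each with $J$ nonempty clauses. Use exits $(u,z)$ as above, represent literals by $\pm z_j$, and put $\kappa=c^2(1-c)/(2J(d+1))$.

The initial state has two actions with index $i$. The first returns $\kappa[u_i/2+J\sum_jz_j]$. The second pays $\kappa(1-J)$ and moves to the exit $u_i$ with probability $\kappa/(2c)$. It also moves, with probability $1/(2J)$ each, to $J$ states representing the clauses of $F_i$. At a clause state one chooses a literal $\ell$ of that clause and obtains the return $(2J\kappa/c)(\sum_jz_j+\ell(z))$. With literals $\ell_1,\dots,\ell_J$, the second action therefore returns

$$
\kappa\Big[\tfrac12u_i+J\sum_jz_j+\varphi(z)\Big],\qquad \varphi(z)=1-\sum_{l=1}^J(1-\ell_l(z)).
$$

Always $\varphi\le1$ on the cube. If $F_i$ is unsatisfiable, then $\varphi\le-1$ at every vertex, and hence on the cube. At a satisfying assignment, a suitable choice of literals gives $\varphi=1$.

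Suppose exactly one formula $F_{i^*}$ is satisfiable, and let $p_i$ be the probability that a policy uses index $i$. As in Theorem 2, $\rho\le\kappa$ and $R\ge2\kappa(1-p_{i^*})$. The factor $2-\varepsilon$ thus implies $p_{i^*}\ge\varepsilon/2$. At most $2/\varepsilon$ indices pass the test $p_i\ge\varepsilon/2$. Run the supposed algorithm $O(\log d)$ times and retain the indices that pass in a majority of runs. At most $4/\varepsilon$ remain, and they include $i^*$ with probability at least $1-1/(3d)$.

We finish by list pruning in the manner of Mahaney (1982). Given a formula with at most one solution, keep a list of at most $4/\varepsilon$ assignments to its first $j$ variables. Extend each in both ways, impose the extended assignments by unit clauses, and prune the resulting formulas as above. After $d$ stages, test the surviving assignments. If a solution exists, it is found with probability at least $2/3$. Every model used has $n\le d+8/\varepsilon$. The total time is $2^{(1-\gamma)d}$ times a polynomial for every clause width, contrary to the hypothesis. ∎

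REMARK. Time $2^n$ times a polynomial suffices for exact minimization. Compute $f$ at the vertices. Then minimize regret over occupation measures by the ellipsoid method, checking all $2^n$ constraints at each step.

So far the policy has been tailored to one initial state. The policy in Theorem 1 serves all initial states at once, and under that requirement its factor is best possible.

**THEOREM 4.** *Let $0<\varepsilon\le 1$ and $n\ge1+4/\varepsilon$. There is a model with $n$ exits and $|U|=n+2$ in which every stationary randomized policy has $R_s\ge(2-\varepsilon)\rho_s>0$ at all but at most $2+4/\varepsilon$ states of $U$.*

PROOF. Let $W=\sum_jw_j$. A state $s_0$ has actions with returns $\kappa(W+w_j)$, $j\le n$. At each state $s_i$, $1\le i\le n$, one may move to $s_0$ with no reward, or take an action with return $c\kappa(W-w_i)$.

Starting from $s_i$, choose between these two actions with equal probabilities, and use action $i$ at $s_0$. The return is $c\kappa W$, so $\rho_{s_i}\le c\kappa$. Also $\rho_{s_i}>0$, because $f(s_i,\cdot)$ is not affine on $C$.

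A stationary policy must use a single distribution $p$ at $s_0$. Given $i$, choose $j\ne i$ with $p_j\le1/(n-1)\le\varepsilon/4$. Set $w_i=w_j=1$ and all other coordinates equal to $-1$. Then $f(s_i,w)=c\kappa(W+1)$, while the policy returns at most $c\kappa(W-1+2p_i+2p_j)$. Its regret is therefore at least $(2-\varepsilon)c\kappa$ unless $p_i>\varepsilon/4$, which holds for at most $4/\varepsilon$ indices. ∎

## 4. A matching procedure.

In Theorem 2, about $4/\varepsilon$ coordinates create the competing choices, and the others hide the additional action. One might hope for a stronger example in which the same coordinates do both. We now show that a loss of order $1/\varepsilon$ in the exponent is unavoidable.

**THEOREM 5.** *There are absolute constants $b,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2}$, a deterministic procedure attains the factor $2-\varepsilon$ with at most $2^{n-b/\varepsilon}$ calls, all in $C$.*

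We use the following case of Theorem 6.6 of Talagrand (1996). Let $\psi$ be convex and $\lambda$-Lipschitz in the Euclidean norm $|\cdot|$, and let $\sigma$ be a uniformly distributed sign vector. If $\operatorname{med}\psi$ is a median of $\psi(\sigma)$, then

$$
\Pr\{|\psi(\sigma)-\operatorname{med}\psi|>\lambda u\}\le4\exp(-u^2/16),\qquad u>0. \tag{4.1}
$$

The first lemma says that a nonnegative kernel of a certain affine form cannot be concentrated near its diagonal. The bound depends on the density of the underlying distribution, but not on the dimension.

**LEMMA 1.** *There is an absolute constant $a\in(0,1]$ with the following property. Let $k\ge1$, and let $\nu$ be a probability on $\{-1,1\}^n$ with support $\Omega$ and $\nu(\sigma)\le2^{k-n}$ for all $\sigma$. Suppose*

$$
K(\tau,\sigma)=u_\tau(\sigma)-\phi(\sigma),\qquad \tau,\sigma\in\Omega,
$$

*where each $u_\tau$ is affine and $\phi$ is arbitrary. If $0\le K\le8$ and $K(\sigma,\sigma)\ge1$ throughout, then $EK(\tau,\sigma)\ge a/k$ for independent $\tau,\sigma$ with law $\nu$.*

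PROOF. Let $\mu=EK>0$. Append a coordinate equal to 1 to every $\sigma$. The functions $u_\tau$ become linear, and $\nu$ is at most $2^{k+1}$ times the uniform law on $\{-1,1\}^{n+1}$. Put

$$
u=4\big(\log(40\cdot2^{k+1})\big)^{1/2}=O(\sqrt k).
$$

With this $u$, the event in (4.1) has $\nu$-probability at most $1/10$, where the median is still taken under the uniform law. The same is true with $\psi(-\sigma)$ in place of $\psi(\sigma)$.

Let $m(\sigma)=E_\tau K(\tau,\sigma)$, and let $t_\tau$ be the coefficient vector of $u_\tau-E_\tau u_\tau$. Then

$$
t_\tau\cdot\sigma=K(\tau,\sigma)-m(\sigma). \tag{4.2}
$$

With $\Sigma=E_\nu\,\sigma\sigma^{\mathsf T}$, we have $E_\tau\,t_\tau^{\mathsf T}\Sigma t_\tau\le EK^2\le8\mu$. Hence the set

$$
G=\{\tau\in\Omega:\ t_\tau^{\mathsf T}\Sigma t_\tau\le80\mu\}
$$

has $\nu(G)\ge9/10$.

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with eigenvalues below $1/16$. We claim that its rank $q$ is $O(k)$. The function $|\Pi\sigma|$ is convex and 1-Lipschitz. Under the uniform law its mean square is $q$, and by (4.1) its mean square deviation from its median is at most 64. The median is thus at least $\sqrt q-8$. Under $\nu$ its mean square is at most $q/16$, so $|\Pi\sigma|\le\sqrt q/2$ with probability at least $3/4$. With $\nu$-probability at least $9/10$, it is also within $u$ of the median. Therefore $\sqrt q-8-u\le\sqrt q/2$, which proves the claim.

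Choose an orthonormal eigenbasis $\zeta_i$ of the range of $\Pi$, with eigenvalues $\lambda_i$. If $\lambda_i=0$, then $\zeta_i$ is orthogonal to $\Omega$. Put $Z(\sigma)=\sum_{\lambda_i>0}(\zeta_i\cdot\sigma)^2/\lambda_i$. Then $E_\nu Z\le q$, and the Cauchy–Schwarz inequality gives

$$
|\Pi t_\tau\cdot\sigma|^2\le80\mu\,Z(\sigma),\qquad\tau\in G,\ \sigma\in\Omega. \tag{4.3}
$$

The remaining eigenvalues are at least $1/16$, so $|(I-\Pi)t_\tau|^2\le1280\mu$ for $\tau\in G$. Consequently

$$
\psi(z)=\max_{\tau\in G}\ (I-\Pi)t_\tau\cdot z
$$

is convex and $\lambda$-Lipschitz with $\lambda=(1280\mu)^{1/2}$.

Each of the following five conditions fails with $\nu$-probability at most $1/10$:

$$
\sigma\in G,\qquad m(\sigma)\le10\mu,\qquad Z(\sigma)\le10q,\qquad |\psi(\pm\sigma)-\operatorname{med}\psi|\le\lambda u .
$$

Take a $\sigma$ satisfying all five, and let $\xi=(800\mu q)^{1/2}$. Choosing $\tau=\sigma$ in (4.2) and (4.3) gives $\psi(\sigma)\ge1-10\mu-\xi$. Since $K\ge0$, the same two formulas give $\psi(-\sigma)\le10\mu+\xi$. It follows that

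$$
1\le20\mu+2\xi+2\lambda u=O\big(\mu+\sqrt{\mu k}\big),
$$

and so $\mu\ge a/k$ for an absolute constant $a$. ∎

We now describe the procedure. Put

$$
M=\lfloor1/(2\varepsilon)\rfloor,\qquad\eta=1/M,\qquad k=\lfloor aM/96\rfloor .
$$

Take $\varepsilon_0$ so small that $k\ge1$ and $72M^2\le2^k$ whenever $\varepsilon\le\varepsilon_0$. Then $M\ge96$, $n\ge Mk$ and $a/(8k)\ge12\eta$.

Choose $M$ disjoint blocks of $k$ coordinates. The *initial calls* are at $0$ and at every vector that is zero on one block and $\pm1$ elsewhere. There are $1+M2^{n-k}$ of them. Their convex hull contains $(1-\eta)C$. Indeed, averaging the $M$ vectors obtained from a vertex $\sigma$ gives $(1-\eta)\sigma_j$ on the blocks and $\sigma_j$ elsewhere, and these averages are the vertices of a box containing $(1-\eta)C$.

At any later time, call a pair $(y,r)$, with $y$ affine and $r\ge0$, *consistent* if

- $y(w)\le f(w)$ at every point $w$ called so far, and
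- $x\le y+r$ on $C$ for every policy $x$ returned so far.

The function $y$ need not be the return of a policy. The consistent pairs form a polyhedron that is known to the procedure, and by (2.2) it contains $(x^*,\rho)$. Every consistent pair satisfies $y\le f\le y+r$ at the called points.

If $(y,r)$ and $(y',r')$ are consistent, then $\ell=y-y'$ lies between $-r$ and $r'$ at the initial calls, and hence on $(1-\eta)C$. For $w\in C$ and $w'=(1-\eta)w$,
$$
\ell(w)=\ell(w')+\frac{\eta}{2(1-\eta)}\,[\ell(w')-\ell(-w')].
$$
Therefore

$$
y-y'\le r'+\eta(r+r')\quad\text{on } C. \tag{4.4}
$$

Suppose some pair $(y_0,0)$ is consistent after the initial calls. The policy $x_0$ returned at $0$ satisfies $x_0\le y_0$ on $C$, with equality at $0$, so $x_0=y_0$. By (4.4) and (2.2), $R(x_0)\le(1+\eta)\rho$, and the procedure outputs $x_0$. We assume from now on that no such pair exists.

The next lemma shows that one call meets the regret target on average, provided the weight on unexamined vertices is spread out.

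**LEMMA 2.** *Let $A$ be a set of vertices that have been called. Let $p$ be a probability on the vertices, with mean $\bar\sigma$, such that*

$$
p(\sigma)\le2^{2k-n}\,p(A^c)\quad\text{for }\sigma\notin A. \tag{4.5}
$$

*Let $x$ be returned by a call at $(1-\eta)\bar\sigma$. From the answers received, one can compute a number $r_0\in(0,\rho]$ and a function $h$ on the vertices such that*

(a) $h\ge f-(2-\eta)\rho$;

(b) $|h-x|\le3Mr_0$;

(c) $\sum_\sigma p(\sigma)[h(\sigma)-x(\sigma)]\le0$.

PROOF. Consistency refers to the time just after the new call. Let $(y_0,r_0)$ be a consistent pair with the smallest second component, so that $0<r_0\le\rho$. Define

$$
h(\sigma)=\begin{cases}f(\sigma)-(2-\eta)r_0,&\sigma\in A,\\[2pt] \max\{y(\sigma)-(1-\eta)r:\ (y,r)\text{ consistent}\},&\sigma\notin A.\end{cases}
$$

Part (a) follows from $r_0\le\rho$, the consistency of $(x^*,\rho)$, and (2.2). For the rest of the proof, divide all returns by $r_0$, so that $r_0=1$.

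By (4.4), every consistent pair satisfies

$$
y(\sigma)-(1-\eta)r-y_0(\sigma)\le1+\eta-(1-2\eta)r. \tag{4.6}
$$

The linear program defining $h(\sigma)$ is therefore bounded. Let $(y_\sigma,r_\sigma)$ solve it. The pair $(y_0,1)$ gives the left side of (4.6) the value $-(1-\eta)$. Hence

$$
1\le r_\sigma\le2/(1-2\eta)\le3,
$$

and $|h-y_0|\le1$ outside $A$. On $A$ we have $|h-y_0|\le2$.

Let $w=(1-\eta)\bar\sigma$. The affine function $y_0+1-x$ is nonnegative on $C$. It is at most 1 at $w$, because $x(w)=f(w)\ge y_0(w)$. For each vertex $\sigma$ we can write $w=(\eta/2)\sigma+(1-\eta/2)w'$ with $w'\in C$. Thus $0\le y_0+1-x\le2M$ at every vertex, and (b) follows.

For (c), we first find a consistent pair $(y,r)$ with

$$
r\le3/2,\qquad \sum_\sigma p(\sigma)[h(\sigma)-y(\sigma)]\le-3\eta. \tag{4.7}
$$

Any consistent pair with $r\le3/2$ has $h-y\le\eta-1/2\le-3\eta$ on $A$. So if $p(A^c)=0$, the pair $(y_0,1)$ will do.

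Otherwise let $\nu$ be $p$ conditioned on $A^c$, and let $(\bar y,\bar r)$ be the $\nu$-average of the pairs $(y_\sigma,r_\sigma)$. By (4.4), the kernel

$$
K(\tau,\sigma)=y_\tau(\sigma)+r_\tau+6\eta-y_\sigma(\sigma)
$$

satisfies $0\le K\le6+12\eta\le8$ and $K(\sigma,\sigma)\ge1$. Lemma 1, with $2k$ in place of $k$, yields

$$
E_\nu[y_\sigma(\sigma)-\bar y(\sigma)]\le\bar r+6\eta-a/(2k).
$$

Also, by (4.4), $E_\nu[y_\sigma(\sigma)-y_0(\sigma)]\le1+4\eta\le\bar r+6\eta$. Let $(y,r)=\frac34(y_0,1)+\frac14(\bar y,\bar r)$. This pair is consistent by convexity, it has $r\le3/2$, and

$$
E_\nu[h-y]\le\eta\bar r+6\eta-a/(8k)\le9\eta-12\eta=-3\eta .
$$

This proves (4.7).

Finally, $x-y$ is nonnegative at $w=(1-\eta)\bar\sigma$ and is at most $3/2$ at $0$. Hence $(x-y)(\bar\sigma)\ge-3\eta/(2(1-\eta))\ge-3\eta$. Since $x-y$ is affine, this and (4.7) give (c). ∎

It remains to pass from averages to every vertex. We use the quadratic potential of Blackwell (1956), with weights of bounded density as in Impagliazzo (1995). To keep the density bounded, we call any vertex whose accumulated error becomes large. The same potential limits the number of these calls.

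PROOF OF THEOREM 5. Put

$$
B=3M,\qquad\theta=\eta/6,\qquad\omega=2^{-k},\qquad\beta=\frac{\omega\theta^2}{4B},\qquad L=\Big\lceil\frac{4B^2\,2^{n-k}}{\theta^2}\Big\rceil .
$$

After the initial calls there are $L$ rounds, starting with $A=\varnothing$. Round $t$ applies Lemma 2 to a probability specified below. Denote the resulting $x,h,r_0$ by $x_t,h_t,r_t$, and put $d_t=(h_t-x_t)/r_t$. Thus $|d_t|\le B$.

For each vertex $\sigma$, let $P(\sigma)$ be the positive part of the sum of $d_t(\sigma)$ over completed rounds in which $\sigma\notin A$. Let $D(\sigma)$ be the positive part of the sum over completed rounds in which $\sigma\in A$. After each round, call every $\sigma\notin A$ with $P(\sigma)>\theta L$ and add it to $A$. Its value of $P$ does not change afterwards.

The probability used in a round is proportional to the following weights. A vertex in $A$ has weight $\omega D(\sigma)$. The vertices outside $A$ have weights $2^{-n}P(\sigma)$ if these sum to at least $\beta L$, and otherwise they all have weight zero. Condition (4.5) holds, because $P\le\theta L$ outside $A$ and

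$$
\theta/\beta=72M^2\,2^k\le2^{2k}.
$$

If all weights vanish, use the uniform distribution on $A^c$. This also satisfies (4.5) as long as $|A|\le2^{n-k}$.

We prove by induction on the rounds that $|A|\le2^{n-k}$ and

$$
\Phi:=2^{-n}\sum_\sigma P(\sigma)^2+\omega\sum_\sigma D(\sigma)^2\ \le\ \omega\theta^2L^2. \tag{4.8}
$$

Use the inequality $(z+d)_+^2\le z_+^2+2z_+d+d^2$. By Lemma 2(c), the linear terms corresponding to the weights have a nonpositive sum. If the weights outside $A$ were replaced by zero, the omitted linear terms total at most $2\beta LB$. So a round increases $\Phi$ by at most

$$
2\beta LB+B^2(1+\omega|A|)\ \le\ \tfrac12\omega\theta^2L+2B^2\,2^{n-2k}\ \le\ \omega\theta^2L,
$$

where we used the induction hypothesis and $n\ge2k$. Summing over at most $L$ rounds gives (4.8). Every member of $A$, including those just added, contributes more than $2^{-n}\theta^2L^2$ to $\Phi$. Hence $|A|\le\omega2^n=2^{n-k}$, which completes the induction.

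At the end, $P\le\theta L+B\le2\theta L$ by construction, and $D\le\theta L$ by (4.8). Therefore

$$
\sum_{t=1}^Ld_t(\sigma)\le3\theta L=\eta L/2\quad\text{for every vertex }\sigma .
$$

Output the mixture $\bar x$ of $x_1,\dots,x_L$ with probabilities proportional to $1/r_t$. By Lemma 2(a) and $r_t\le\rho$, every vertex satisfies

$$
f(\sigma)-(2-\eta)\rho-\bar x(\sigma)\ \le\ \frac{\sum_td_t(\sigma)}{\sum_t1/r_t}\ \le\ \frac{\eta\rho}{2}.
$$

Since regret is attained at a vertex, $R(\bar x)\le(2-\eta/2)\rho\le(2-\varepsilon)\rho$.

The number of calls is at most $1+M2^{n-k}+L+2^{n-k}=O(M^42^{n-k})$. Both $M$ and $k$ are of order $1/\varepsilon$. After decreasing $\varepsilon_0$ if necessary, this number is at most $2^{n-k/2}\le2^{n-b/\varepsilon}$. ∎

## 5. Closing remarks.

(1) The proof of Theorem 5 uses only that returns are affine in $w$ and can be mixed. The example in Theorem 2 is a linear program over a simplex. Hence (1.1) also describes the number of calls to a linear optimization routine needed for minimax regret over a polytope, when $n$ of the objective coefficients lie in intervals and the others are fixed.

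(2) We have not determined the best constant multiplying $1/\varepsilon$ in (1.1), and we do not claim that the bounds match when $n<\varepsilon^{-2}$. Theorem 5 counts calls only and does not bound the computation between them.

(3) The lower bounds concern regret relative to its minimum. In Theorem 2, for fixed $\varepsilon$, that minimum is a fraction of order $n^{-2}$ of the gap $f^+-f^-$. The theorem therefore gives no lower bound when an additive error equal to a fixed fraction of the gap is acceptable.

(4) Markov decision models are special monotone contraction models, so the examples of §3 also limit what can be achieved in Whitt's general setting. Theorems 1 and 5 require affine returns, and we make no claim for them in stochastic games.
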